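# A SHORT CONVERGENCE PROOF FOR A PRECONDITIONED NON-HERMITIAN EIGENSOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embree and Lehoucq proved that a simple preconditioned iteration, started by accurately integrating an associated differential equation, converges to the leftmost eigenpair of a real nonsymmetric matrix. They assume that the continuous solution converges to the desired eigenvector, that the preconditioner $\mathbf N$ is symmetric positive definite and block diagonal in a basis adapted to this eigenvector, and that a contraction constant satisfies $\gamma<\kappa(\mathbf N)^{-1/2}$. We give a short proof based on one first-order expansion. It retains the assumption on the continuous solution, but applies to any real invertible preconditioner for which $\gamma<1$. The error is $O(\gamma^k)$ when $\gamma>0$, and convergence is at least quadratic when $\gamma=0$.

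**Key words.** eigenvalues, preconditioned eigensolvers, dynamical systems, forward Euler method, local convergence

**AMS subject classifications.** 15A18, 65F15, 65L20

## 1. Introduction.

Consider the task of computing a real eigenvalue $\lambda_1$ of $\mathbf A\in\mathbb R^{n\times n}$, $n\ge2$, and a unit eigenvector $\mathbf x_1$, with the help of an invertible preconditioner $\mathbf N\in\mathbb R^{n\times n}$. For $\mathbf p\neq\mathbf 0$, write the Rayleigh quotient and residual as

$$
\theta(\mathbf p)=\frac{\mathbf p^T\mathbf A\mathbf p}{\mathbf p^T\mathbf p},\qquad \mathbf f(\mathbf p)=\theta(\mathbf p)\mathbf p-\mathbf A\mathbf p ,
$$

and set $\mathbf f(\mathbf 0)=\mathbf 0$. The iteration

$$
\mathbf p_{k+1}=\mathbf p_k+h\mathbf N^{-1}\mathbf f(\mathbf p_k) \tag{1.1}
$$

is the forward Euler method, with time-step $h>0$, for the system

$$
\dot{\mathbf p}=\mathbf N^{-1}\mathbf f(\mathbf p). \tag{1.2}
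$$

After an orthogonal change of basis we have $\mathbf x_1=\mathbf e_1$ and

$$
\mathbf A=\begin{bmatrix}\lambda_1&\mathbf d^T\\ \mathbf 0&\mathbf C\end{bmatrix},\qquad
\mathbf N^{-1}=\begin{bmatrix}\eta&\mathbf u^T\\ \mathbf v&\mathbf M\end{bmatrix}. \tag{1.3}
$$

With $\|\cdot\|$ the Euclidean norm, and a scalar standing for that multiple of the identity, define

$$
\mathbf G=\mathbf I+h\mathbf M(\lambda_1-\mathbf C),\qquad \gamma=\|\mathbf G\|. \tag{1.4}
$$

The main theorem of Embree and Lehoucq [3, Theorem 6.3] assumes that

- (a) the solution of (1.2) converges in angle to $\mathbf x_1$;
- (b) $\lambda_1$ is simple and lies strictly to the left of the other eigenvalues;
- (c) $\mathbf N$ is symmetric positive definite, with $\mathbf u=\mathbf v=\mathbf 0$;
- (d) $\gamma<\kappa(\mathbf N)^{-1/2}$, where $\kappa(\mathbf N)=\|\mathbf N\|\|\mathbf N^{-1}\|\ge1$.

It concludes that, after preliminary steps of sufficiently small size, the angle between $\mathbf p_k$ and $\mathbf x_1$ and the error in $\theta(\mathbf p_k)$ are both $O(\gamma^k)$. The latter improves to $O(\gamma^{2k})$ if $\mathbf d=\mathbf 0$.

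Their proof, the only one we know, follows the unnormalized iterates. To keep the component along $\mathbf x_1$ away from zero, it uses the monotone drift of the discrete iterates from an invariant manifold of (1.2). A further induction keeps the Rayleigh quotients near $\lambda_1$. Passing between the Euclidean norm and the norm defined by $\mathbf N$ introduces the condition number in (d).

We follow only the direction of the iterates. If $\mathbf p_k$ is a multiple of $[1;\mathbf z_k]$, then (1.1) becomes

$$
\mathbf z_{k+1}=\mathbf G\mathbf z_k+O(\|\mathbf z_k\|^2).
$$

Both the drift analysis and the induction on Rayleigh quotients then become unnecessary, and (b)–(d) can be replaced by $\gamma<1$. In particular, this relaxes the requirements on the preconditioner, a direction proposed in [3, section 7].

The tools are classical. The coordinate $\mathbf z$ is standard in perturbation theory for invariant subspaces [10], and our contraction argument is the one behind Ostrowski's theorem on attracting fixed points [9, section 10.1]. Jarlebring and Michiels [6] determine the local convergence factor of the closely related residual inverse iteration. Jarlebring, Kvaal, and Michiels [5] apply Ostrowski's theorem to a normalized inverse iteration that also discretizes a differential equation. For symmetric problems, the comparison of (1.1) with a linear Richardson iteration appears in [7, 2]; the nonasymptotic estimates for such problems in [8, 2, 1] do not follow from our result. The use of a preliminary phase is taken from [3], where $\mathbf G$ is also implicit: it is the trailing block of $\mathbf I+h\mathbf J$ for the Jacobian $\mathbf J$ in [3, eq. (5.3)]. Our contribution is to show that linearization in the coordinate $\mathbf z$ proves the whole theorem, under weaker hypotheses.

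Section 2 records two elementary facts about (1.2). Section 3 proves the theorem, and Appendix A supplies explicit constants that the proof does not need.

## 2. The continuous dynamical system.

Shifting $\mathbf A$ by a multiple of the identity, with $\mathbf N$ held fixed, changes neither $\mathbf f$, nor $\mathbf G$, nor $\theta-\lambda_1$. In all proofs we therefore take $\lambda_1=0$. Note also that

$$
\theta(\alpha\mathbf p)=\theta(\mathbf p),\qquad \mathbf f(\alpha\mathbf p)=\alpha\mathbf f(\mathbf p)\qquad(\alpha\ne0). \tag{2.1}
$$

By (2.1), the Jacobian of $\mathbf f$ is constant along rays. It is continuous on the unit sphere, and hence bounded on $\mathbb R^n\setminus\{\mathbf 0\}$. Since $\mathbf f$ is continuous at the origin, it is globally Lipschitz. The standard theory for differential equations with a globally Lipschitz right-hand side (see, e.g., [4, Chapter 1]) now gives a unique solution $\mathbf p(t)$ for all $t$, and for each fixed $\tau>0$,

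$$
\text{the result of }\lfloor\tau/h_0\rfloor\text{ Euler steps of size }h_0\text{ from }\mathbf p(0)\text{ tends to }\mathbf p(\tau)\text{ as }h_0\to0. \tag{2.2}
$$

By uniqueness, a solution with $\mathbf p(0)\ne\mathbf 0$ never vanishes.

The statement in [3] includes an example in which hypothesis (a) holds: $\mathbf N=\mathbf I$, $\lambda_1$ satisfies (b), and $\mathbf y_1^T\mathbf p(0)\ne0$ for a left eigenvector $\mathbf y_1$ associated with $\lambda_1$. To verify this, observe that (1.2) then gives

$$
\mathbf p(t)=\exp\Big(\int_0^t\theta(\mathbf p(s))\,ds\Big)\,e^{-t\mathbf A}\mathbf p(0).
$$

All eigenvalues other than $\lambda_1=0$ have positive real part, so $e^{-t\mathbf A}\mathbf p(0)$ tends to the nonzero vector $\mathbf x_1\,\mathbf y_1^T\mathbf p(0)/(\mathbf y_1^T\mathbf x_1)$.

## 3. Discrete convergence theory.

We number the iterates from the end of the preliminary phase, and write $\theta_k=\theta(\mathbf p_k)$. Counting the preliminary steps as well would only change the constants below.

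**Theorem 3.1.** *Let $\mathbf A$ and the invertible matrix $\mathbf N$ be real and partitioned as in (1.3), and let $h>0$ give $\gamma<1$ in (1.4). Suppose the solution of (1.2) with initial vector $\mathbf p(0)\neq\mathbf 0$ converges in angle to $\mathbf x_1$. Take $\tau$ sufficiently large and then $h_0>0$ sufficiently small, and let $\mathbf p_0$ be the result of $\lfloor\tau/h_0\rfloor$ Euler steps of size $h_0$ from $\mathbf p(0)$.*

*Then the iterates (1.1) are nonzero and converge in angle to $\mathbf x_1$. If $\gamma>0$,*

$$
\sin\angle(\mathbf p_k,\mathbf x_1)=O(\gamma^k),\qquad |\theta_k-\lambda_1|=O(\gamma^k), \tag{3.1}
$$

*and $|\theta_k-\lambda_1|=O(\gamma^{2k})$ when $\mathbf d=\mathbf 0$. If $\gamma=0$, the angles converge at least quadratically, and these bounds hold with any positive number in place of $\gamma$.*

*Proof.* A vector with nonzero first entry can be written as $\alpha[1;\mathbf z]$, and $\|\mathbf z\|$ is the tangent of its angle with $\mathbf x_1$. By (2.1), the factor $\alpha$ simply multiplies the next iterate, so we may study one step with $\alpha=1$.

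• *To first order, a step multiplies $\mathbf z$ by $\mathbf G$.* For $\mathbf p=[1;\mathbf z]$ we have $\mathbf A\mathbf p=[\mathbf d^T\mathbf z;\mathbf C\mathbf z]$. Thus, as $\mathbf z\to\mathbf 0$,

$$
\theta=\frac{\mathbf d^T\mathbf z+\mathbf z^T\mathbf C\mathbf z}{1+\|\mathbf z\|^2}=\mathbf d^T\mathbf z+O(\|\mathbf z\|^2), \tag{3.2}
$$

and so

$$
\mathbf f(\mathbf p)=\begin{bmatrix}\theta-\mathbf d^T\mathbf z\\ \theta\mathbf z-\mathbf C\mathbf z\end{bmatrix}
=\begin{bmatrix}0\\-\mathbf C\mathbf z\end{bmatrix}+O(\|\mathbf z\|^2),\qquad
\mathbf p+h\mathbf N^{-1}\mathbf f(\mathbf p)=\begin{bmatrix}1+O(\|\mathbf z\|)\\ \mathbf G\mathbf z+O(\|\mathbf z\|^2)\end{bmatrix}. \tag{3.3}
$$

Divide by the first entry. It follows that there are $K,\delta>0$ such that, whenever $\|\mathbf z\|\le\delta$, the next iterate is a nonzero multiple of some $[1;\mathbf z_+]$ with

$$
\|\mathbf z_+\|\le(\gamma+K\|\mathbf z\|)\,\|\mathbf z\|. \tag{3.4}
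$$

Decrease $\delta$, if necessary, so that $q:=\gamma+K\delta<1$.

• *The preliminary phase gives $\|\mathbf z_0\|<\delta$.* The set $\{\alpha[1;\mathbf z]:\alpha\ne0,\ \|\mathbf z\|<\delta\}$ is open, and by hypothesis it contains $\mathbf p(\tau)$ for all large $\tau$. By (2.2), it contains $\mathbf p_0$ for all small $h_0$.

• *The rate follows from (3.4).* Induction gives $\|\mathbf z_k\|\le\delta q^k$. If $\gamma>0$, insert this bound into (3.4) and use $1+x\le e^x$:

$$
\|\mathbf z_k\|\le\|\mathbf z_0\|\prod_{j=0}^{k-1}(\gamma+K\delta q^j)\le\|\mathbf z_0\|\,\gamma^k\exp\Big(\frac{K\delta}{\gamma(1-q)}\Big). \tag{3.5}
$$

If $\gamma=0$, then $\|\mathbf z_{k+1}\|\le K\|\mathbf z_k\|^2$ and $\mathbf z_k\to\mathbf 0$, so $\|\mathbf z_k\|=O(r^k)$ for every $r>0$. Finally, $\sin\angle(\mathbf p_k,\mathbf x_1)\le\|\mathbf z_k\|$, while (3.2) shows that $\theta_k$ is $O(\|\mathbf z_k\|)$ in general and $O(\|\mathbf z_k\|^2)$ when $\mathbf d=\mathbf 0$. □

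Since (d) implies $\gamma<1$, Theorem 3.1 contains [3, Theorem 6.3], with the case $\gamma=0$ understood as in the first of the following remarks.

(1) The argument in [3] yields $O((\gamma+\varepsilon)^k)$ for each $\varepsilon>0$, which identifies $\gamma$ as an asymptotic rate. The product (3.5) removes the $\varepsilon$ when $\gamma>0$. When $\gamma=0$ it cannot be removed, because a literal bound $O(0^k)$ would mean finite termination. For example, take $\mathbf A=\operatorname{diag}(0,1)$, $\mathbf N=\mathbf I$, $h=1$, and $\mathbf p(0)=[1;1]$, so that (a)–(d) hold with $\gamma=0$. Preliminary steps with $h_0<1$ leave $z$ nonzero, and afterward $z_{k+1}=z_k^3/(1+2z_k^2)$ never vanishes.

(2) The block structure in (c) is unnecessary because the first entry of the residual in (3.3) is already of second order. Hence $\eta$ and $\mathbf v$ do not affect the linearization. The block $\mathbf u$ perturbs the first entry of the iterate by $O(\|\mathbf z\|)$, which changes $\mathbf z_+$ only at second order.

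(3) Dropping $\kappa(\mathbf N)$ matters even for inverse iteration. Let $\mathbf N=\mathbf A$ be symmetric positive definite with eigenvalues $\lambda_1<\lambda_2\le\cdots\le\lambda_n$, and let $h=1$. Then $\gamma=\lambda_1/\lambda_2<1$, whereas (d) demands $\lambda_1\lambda_n<\lambda_2^2$.

(4) The proof works with any norm for $\mathbf z$, taking $\gamma$ to be the induced norm of $\mathbf G$, since all norms on $\mathbb R^{n-1}$ are equivalent. For each $r$ greater than the spectral radius $\rho(\mathbf G)$, some induced norm of $\mathbf G$ is at most $r$ [9, section 2.2]. Thus the hypothesis $\gamma<1$ can be weakened to $\rho(\mathbf G)<1$, and the bounds then hold with any $r\in(\rho(\mathbf G),1)$ in place of $\gamma$. If $\mathbf N=\mathbf I$ and (b) holds, the eigenvalues of $\mathbf G$ are $1-h(\lambda_j-\lambda_1)$ for $j\ge2$, so this condition reads

$$
0<h<\min_{j\ge2}\frac{2\operatorname{Re}(\lambda_j-\lambda_1)}{|\lambda_j-\lambda_1|^2}.
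$$

This includes the nonnormal matrices for which $\|\mathbf G\|>1$ at all small $h$, a case in which convergence was observed experimentally in [3, footnote 2].

## 4. Summary.

In a coordinate that ignores scaling, the iteration (1.1) is a linear map plus a quadratic remainder. When the linear map contracts and the continuous solution converges to the desired eigenvector, this observation and the convergence of Euler's method give the theorem of Embree and Lehoucq for any real invertible preconditioner. As in [3], convergence of the continuous system for general $\mathbf N$ remains a hypothesis, and we give no bound on the length of the preliminary phase.

## Appendix A. Explicit constants.

Assume $\gamma<1$, and put $a=\|\mathbf A-\lambda_1\|$ and $c=h\|\mathbf N^{-1}\|a$. Then $c>0$, since $a=0$ would give $\gamma=1$. We show that the proof of Theorem 3.1 can use

$$
K=4c,\qquad \delta=\frac{1-\gamma}{8c}.
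$$

Take $\lambda_1=0$, $\mathbf p=[1;\mathbf z]$, and $s=\|\mathbf z\|\le\delta$. From $\mathbf A\mathbf p=\mathbf A[0;\mathbf z]$ and $\|\mathbf p\|\ge1$ we obtain $\|\mathbf A\mathbf p\|\le as$ and $|\theta|\le as$. The residual $\mathbf f$ is the orthogonal projection of $-\mathbf A\mathbf p$ onto $\mathbf p^\perp$, so $\|\mathbf f\|\le as$. Moreover, $\mathbf p^T\mathbf f=0$ gives $|f_1|\le s\|\mathbf f\|\le as^2$ for its first entry.

The remainder $[f_1;\theta\mathbf z]$ in the expansion of $\mathbf f$ in (3.3) therefore has norm at most $2as^2$, and the first entry of the next iterate is at least $1-cs$. As $cs\le1/8$,

$$
\|\mathbf z_+\|\le\frac{\gamma+2cs}{1-cs}\,s=\Big(\gamma+\frac{(2+\gamma)cs}{1-cs}\Big)s\le(\gamma+4cs)\,s,
$$

which is (3.4). Here $q=(1+\gamma)/2$ and $K\delta=1-q$. For $0<\gamma<1$, the bound (3.5) becomes

$$
\tan\angle(\mathbf p_k,\mathbf x_1)\le e^{1/\gamma}\gamma^k\tan\angle(\mathbf p_0,\mathbf x_1)
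\qquad\text{whenever}\qquad
\tan\angle(\mathbf p_0,\mathbf x_1)\le\frac{1-\gamma}{8c}.
$$
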